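\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{On the sets of stationary values of quadratic functions\\ with cubic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristofari, Dehghan Niri and Lucidi showed that a quadratic function with cubic regularization has at most $2(k+1)$ stationary values, where $k$ counts the distinct negative eigenvalues of the quadratic term. We ask which sets of values occur, allowing an additive constant in the function.
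First, we show that the sharp bound is $2k+1$ and that every set of $2k+1$ real numbers occurs.
Then, we drop the bound on $k$ and let the quadratic term be a bounded self-adjoint operator on a separable Hilbert space. Our main result is that a non-empty compact set $V\subset\R$ is the set of stationary values of such a function if and only if $\sum_I |I|^2/\dist(x,I)^2=\infty$ for all but countably many $x\in V$, where $I$ runs over the gaps of $V$.
In this setting the stationary values always have measure zero, but they can have Hausdorff dimension one, while some compact sets of dimension zero are impossible.
\end{abstract}

\section{Introduction}
We study the values taken at stationary points by the objective function of the problem
\begin{equation}\label{model}
\min_{s\in X}\ m(s):=m_0+\ip{c}{s}+\frac12\ip{s}{Qs}+\frac13\sigma\norm{s}^3 .
\end{equation}
Here $X$ is a real separable Hilbert space, possibly $\R^n$, $Q$ is a bounded self-adjoint operator, $c\in X$, $m_0\in\R$ and $\sigma>0$. We call $m$ a \emph{cubic model}. Such models define the steps of regularized Newton methods, both in $\R^n$~\cite{griewank,np,cgt} and in function spaces~\cite{weiser}. In those methods $m_0$ is the objective value at the current iterate.

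For $X=\R^n$, Cristofari, Dehghan Niri and Lucidi~\cite{cdl} proved that $m$ has at most $2(k+1)$ stationary values, where $Q$ has $k$ distinct negative eigenvalues. This extends a trust-region result of Lucidi, Palagi and Roma~\cite{lpr}. It is also the reason why their strategy of moving from one stationary point to a better one terminates. Wang, Song and Xia~\cite{wsx} later showed that the value of a stationary point is a strictly decreasing function of its norm. These results leave two questions. Do the stationary values obey any restriction other than a bound on their number? And what replaces that bound when $k$ is not finite?

We show that, for finite $k$, the sharp bound is $2k+1$ and that any $2k+1$ values can be prescribed. Our main result answers the second question for compact sets. A \emph{gap} of a compact set $V\subset\R$ is a bounded component $I$ of $\R\setminus V$, and $|I|$ is its length. For $x\in V$, let
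\begin{equation}\label{S}
S_V(x):=\sum_{I\text{ gap of }V}\frac{|I|^2}{\dist(x,I)^2},
\end{equation}
with $S_V(x)=\infty$ if $x$ is an endpoint of a gap. We prove that a non-empty compact set $V$ is the set of stationary values of some cubic model if and only if
\begin{equation}\label{cond}
S_V(x)=\infty\quad\text{for all but countably many }x\in V .
\end{equation}
The same condition is necessary for $V$ to be merely contained in such a set. For instance, consider the Cantor set obtained by removing the middle fraction $r_n$ of every interval at step $n$. It has measure zero exactly when $\sum r_n=\infty$, but it is a set of stationary values exactly when $\sum r_n^2=\infty$.

Sets of critical values of $C^r$ functions have been characterized on the line by Bates and Norton~\cite{bn}, and recently on compact manifolds of dimension less than $r$~\cite{yomdin}. In Hilbert spaces, Sard's theorem fails for general smooth functions~\cite{kupka}; see~\cite{lrt} for polynomial maps. We know of no earlier characterization for problem~\eqref{model}.

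Several ingredients have a history. Prescribing finitely many critical values is a classical problem for polynomials~\cite{davis}, and the continuity method that we use for it is standard; see also~\cite{eg} for rational functions. The series~\eqref{S} is a discrete form of the Marcinkiewicz integral~\cite[Chapter~I]{stein}. After $x$ is moved to infinity, it is also the series that distinguishes long from short families of intervals in the work of Beurling and Malliavin~\cite{bm}. Finally, the trust-region analogue of our function $H$ below appears in Biane's description of free convolution with a semicircle law~\cite{biane}. The proofs do not use results from these works.

Section~\ref{sec:finite} collects basic identities and treats finite $k$. Section~\ref{sec:nec} derives the necessity of~\eqref{cond} from dimension-free estimates, which also have a consequence in $\R^n$. Section~\ref{sec:suf} constructs the models and gives examples. Section~\ref{sec:concl} contains concluding remarks.

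\section{Properties of stationary values}\label{sec:finite}
Rescaling $s$ does not change the stationary values, so we assume $\sigma=1$. We write $A:=-Q$ and $q:=-2m_0$.

\begin{definition}
A point $s\in X$ is stationary, with multiplier $\lambda$, if
\begin{equation}\label{stat}
(A-\lambda)s=c,\qquad \lambda=\norm s .
\end{equation}
In this case $m(s)$ is a stationary value, and the level of $s$ is
\begin{equation}\label{level}
v(s):=-2m(s)=q+\tfrac13\lambda^3-\ip cs .
\end{equation}
\end{definition}

Condition~\eqref{cond} is invariant under affine bijections of $\R$, so we may work with levels instead of values. The first lemma is a quantitative form of the monotonicity property in~\cite{wsx}. It is the cubic analogue of an identity of Gander~\cite{gander}.

\begin{lemma}\label{lem:two}
Let $s,s'$ be stationary points with multipliers $a\le b$, and let $D=\norm{s-s'}^2$. Then
\begin{equation}\label{two}
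\tfrac13(b-a)^3\le\tfrac13(b-a)D\le v(s')-v(s)\le\tfrac12(b-a)D\le 2b^2(b-a).
\end{equation}
In particular, multipliers and levels correspond through an increasing homeomorphism.
\end{lemma}

\begin{proof}
By~\eqref{stat},
\[
\ip c{s'}-\ip cs=\ip{(A-a)s}{s'}-\ip{(A-b)s'}{s}=(b-a)\ip s{s'} .
\]
Using~\eqref{level} and $2\ip s{s'}=a^2+b^2-D$, we get
\[
v(s')-v(s)=(b-a)\bigl[\tfrac12D-\tfrac16(b-a)^2\bigr].
\]
The result follows from $(b-a)^2\le D\le4b^2$.
\end{proof}

For a Borel set $B\subset\R$, let $P_B$ be the spectral projection of $A$, and put $\mu(B):=\norm{P_Bc}^2$. If $s$ is stationary with multiplier $\lambda$, then~\eqref{stat} gives $\mu(\{\lambda\})=0$ and
\begin{equation}\label{spec}
P_Bs=(A-\lambda)^{-1}P_Bc,\qquad \norm{P_Bs}^2=\int_B\frac{d\mu(t)}{(t-\lambda)^2}\qquad\text{whenever }\lambda\notin B,
\end{equation}
where the inverse is understood through the functional calculus. Define
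\[
G(\lambda):=\int\frac{d\mu(t)}{(t-\lambda)^2},\qquad
H(\lambda):=q+\frac{\lambda^3}3+\int\frac{d\mu(t)}{\lambda-t},
\]
the latter wherever $G(\lambda)<\infty$. Off the support of $\mu$ we have $H'(\lambda)=\lambda^2-G(\lambda)$. A number $\lambda>0$ that is not an eigenvalue of $A$ is a multiplier if and only if $G(\lambda)=\lambda^2$, and its level is then $H(\lambda)$.

\begin{remark}\label{rem:pad}
Suppose only that $\lambda>0$ and $G(\lambda)\le\lambda^2$. Adjoin to $X$ an orthogonal unit vector $e$, set $Ae=\lambda e$ and keep $c$ unchanged. This does not alter $\mu$, and
\[
(A-\lambda)^{-1}c+\sqrt{\lambda^2-G(\lambda)}\;e
\]
is stationary, with multiplier $\lambda$ and level $H(\lambda)$. We can do this for countably many $\lambda$ at once, with one new vector for each. In particular, Lemma~\ref{lem:two} applies to any two such numbers.
\end{remark}

We can now settle the finite case. Part~(a) of the next theorem only refines the convexity argument of~\cite{cdl}, and includes the multipliers that are eigenvalues. Part~(b) shows that nothing more can be said.

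\begin{theorem}\label{th:finite}
\begin{enumerate}[(a)]
\item If the spectrum of $Q$ has exactly $k<\infty$ negative points, then $m$ has at most $2k+1$ stationary values.
\item For $k\ge1$, every set of $2k+1$ real numbers is the set of stationary values of a cubic model on $\R^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:two}, it is enough to count multipliers. If $c=0$, each of them is zero or a positive eigenvalue of $A$, so there are at most $k+1$. Let $c\ne0$, and suppose that $k_1$ of the $k$ positive spectral points of $A$ are atoms of $\mu$. These atoms are not multipliers, and they cut $(0,\infty)$ into $k_1+1$ intervals.

The function $\lambda\mapsto\lambda^{-2}(t-\lambda)^{-2}$ has a strictly convex logarithm on every interval avoiding $0$ and $t$. Hence $G(\lambda)/\lambda^2$ is strictly convex on each of the $k_1+1$ intervals, and it is strictly decreasing on the last one. It therefore equals one at no more than $2k_1+1$ points. Every other multiplier is one of the remaining $k-k_1$ spectral points. The total is at most $2k+1$.

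(b) Take $A=\diag(t_i)$ and $c=(\sqrt{\mu_i})_i$, with $0<t_1<\dots<t_k$ and $\mu_i>0$. The multipliers are the positive zeros of $H'$. The polynomial
\[
R(\lambda):=H'(\lambda)\prod_j(\lambda-t_j)^2=\lambda^2\prod_j(\lambda-t_j)^2-\sum_i\mu_i\prod_{j\ne i}(\lambda-t_j)^2
\]
is monic of degree $2k+2$, and it is negative at $0$ and at each $t_i$. In particular, it has a negative root.

Let $U\subset\R^{2k+1}$ be the set of parameters $(q,t,\mu)$ as above for which $H'$ has $2k+1$ distinct positive zeros $\lambda_0<\dots<\lambda_{2k}$. On $U$ all roots of $R$ are simple. Thus $U$ is open and the $\lambda_j$ depend smoothly on the parameters. The set $U$ is non-empty: for small $\mu_i$, the function $H'$ is positive at the midpoints of $(0,t_1),(t_1,t_2),\dots,(t_{k-1},t_k)$ and for large $\lambda$. By the count in~(a), on $U$ we have $\lambda_{2i-1}<t_i<\lambda_{2i}$ and
\begin{equation}\label{sign}
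\{\lambda\ge0: G(\lambda)>\lambda^2\}=[0,\lambda_0)\cup\bigcup_{i=1}^k(\lambda_{2i-1},\lambda_{2i}).
\end{equation}
By Lemma~\ref{lem:two}, the levels $w_j:=H(\lambda_j)$ define a map $\Phi$ from $U$ to the connected set $C:=\{w: w_0<\dots<w_{2k}\}$. We show that $\Phi(U)$ is open and closed in $C$.

Since $H'(\lambda_j)=0$, the derivative of $w_j$ in a direction $(\dot q,\dot t,\dot\mu)$ is the value at $\lambda_j$ of
\[
\dot q+\sum_i\biggl(\frac{\dot\mu_i}{\lambda-t_i}+\frac{\mu_i\dot t_i}{(\lambda-t_i)^2}\biggr).
\]
This rational function has a numerator of degree at most $2k$. It vanishes at $2k+1$ points only if the direction is zero. So $\Phi$ is a local diffeomorphism and $\Phi(U)$ is open.

Next, \eqref{sign} gives $H''(\lambda_0)\ge0$, that is,
\[
\lambda_0\ge\sum_i\frac{\mu_i}{(t_i-\lambda_0)^3}\ge\frac{G(\lambda_0)}{t_k-\lambda_0}=\frac{\lambda_0^2}{t_k-\lambda_0}.
\]
Together with Lemma~\ref{lem:two}, this yields
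\begin{equation}\label{apriori}
\lambda_0\le\lambda_{2k}-\lambda_0\le\bigl(3(w_{2k}-w_0)\bigr)^{1/3}.
\end{equation}
Consider a sequence in $U$ whose image converges in $C$. The $\lambda_j$ and $t_i$ are bounded by~\eqref{apriori}, the $\mu_i$ by $G(\lambda_0)=\lambda_0^2$, and $q$ by~\eqref{level}. Pass to a subsequence along which all of them converge, and mark the limits with a star.

The $\lambda_j^*$ are distinct by the last bound in~\eqref{two}. Hence the numbers $t_i^*\in[\lambda_{2i-1}^*,\lambda_{2i}^*]$ are positive and distinct. The roots of $R^*$ are the $\lambda_j^*$ and one non-positive number, so its positive roots are simple. If $\mu_i^*$ were zero, $t_i^*$ would be a double root of $R^*$. Thus every $\mu_i^*$ is positive, and $R^*$ does not vanish at $0$ or at any $t_i^*$. The limit belongs to $U$, and so $\Phi(U)$ is closed in $C$.
\end{proof}

\section{Dimension-free restrictions on stationary values}\label{sec:nec}
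Theorem~\ref{th:finite} might suggest that every compact set can be reached by letting $k$ grow. In this section we show that this is false. We prove that
\begin{enumerate}[(i)]
\item small gaps between levels allow only little mass of $\mu$ near the corresponding multipliers;
\item consequently, if the series~\eqref{S} converges at a level other than the two extreme ones, its multiplier is an eigenvalue of $A$.
\end{enumerate}

Fix a cubic model and a compact set $W$ consisting of some of its levels. Let $\Lambda$ be the corresponding compact set of multipliers, and choose a stationary point $s_\lambda$ for each $\lambda\in\Lambda$. We call $J=[a,b]$ \emph{admissible} if $a<b$ and $a,b\in\Lambda$, and we put
\[
D(J):=\norm{s_b-s_a}^2,\qquad \Delta(J):=v(s_b)-v(s_a).
\]
By Lemma~\ref{lem:two},
\begin{equation}\label{slope}
2\Delta(J)\le|J|\,D(J)\le3\Delta(J).
\end{equation}
Let $\gamma:=1/360$. A point of $J$ is \emph{central} in $J$ if its distance from both endpoints is at least $\gamma|J|$. We need three preliminary lemmas.

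\begin{lemma}\label{lem:nested}
If $K\subset J$ are admissible, then
\[
\frac23\,\frac{\Delta(K)}{\Delta(J)}\le\frac{D(K)}{D(J)}\le20,\qquad
\frac{|K|}{|J|}\ge\frac1{30}\,\frac{\Delta(K)}{\Delta(J)} .
\]
\end{lemma}

\begin{proof}
Let $J=[a,b]$ and $\lambda\in\Lambda\cap J$. One of the intervals $[a,\lambda]$ and $[\lambda,b]$, say $J'$, has length at least $|J|/2$. By~\eqref{slope}, $D(J')\le6\Delta(J)/|J|\le3D(J)$. So every such $s_\lambda$ lies within $\sqrt{3D(J)}$ of $s_a$ or of $s_b$, and
\[
D(K)\le(1+2\sqrt3)^2D(J)\le20D(J).
\]
Moreover, \eqref{slope} gives
\[
\frac{|K|}{|J|}\,\frac{D(K)}{D(J)}\ge\frac23\,\frac{\Delta(K)}{\Delta(J)} .
\]
The factors on the left are at most $1$ and $20$, respectively, which proves the two lower bounds.
\end{proof}

\begin{lemma}\label{lem:lower}
If $J$ is admissible and $\lambda\in\Lambda$ is central in $J$, then $\norm{P_Js_\lambda}^2\ge\frac13\gamma^4D(J)$.
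\end{lemma}

\begin{proof}
Write $J=[a,b]$ and $\lambda=\theta a+(1-\theta)b$, with $\theta,1-\theta\ge\gamma$. Put $p:=\norm{P_Js_\lambda}^2$, so that $\norm{P_{\R\setminus J}s_\lambda}^2=\lambda^2-p$. For $t\notin J$, two applications of the weighted arithmetic--geometric mean inequality give
\begin{equation}\label{means}
\frac1{|t-\lambda|}\le\frac1{|t-a|^{\theta}|t-b|^{1-\theta}}\le\biggl|\frac\theta{t-a}+\frac{1-\theta}{t-b}\biggr| .
\end{equation}
We square, integrate over $\R\setminus J$ and use~\eqref{spec}. The right-hand bound in~\eqref{means} yields
\[
\lambda^2-p\le\norm{\theta s_a+(1-\theta)s_b}^2=\lambda^2-\theta(1-\theta)\bigl(D(J)-|J|^2\bigr).
\]
Hence $D(J)-|J|^2\le p/\gamma^2$. The middle bound in~\eqref{means} and H\"older's inequality yield
\[
\lambda^2-p\le\bigl(a^\theta b^{1-\theta}\bigr)^2\le\lambda^2e^{-y},\qquad y:=\frac{\theta(1-\theta)|J|^2}{b^2}\le\frac14 .
\]
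Here the second inequality holds because $(\log)''\le-1/b^2$ on $(0,b]$; it is trivial if $a=0$. Since $\lambda\ge\gamma b$, we get $p\ge\lambda^2y/2\ge\gamma^4|J|^2/2$. Adding the two estimates, $D(J)\le3p/\gamma^4$.
\end{proof}

\begin{lemma}\label{lem:upper}
We have $\mu(\Lambda)=0$. Moreover, let $K=[a,b]$ be admissible and $\lambda\in\Lambda\setminus(a,b)$. Then
\[
\mu(K)\le\frac{|K|^2D(K)}{16},\qquad
\norm{P_Ks_\lambda}^2\le\frac{|K|^2D(K)}{\max\{|a-\lambda|,|b-\lambda|\}^2}.
\]
\end{lemma}

\begin{proof}
By~\eqref{stat}, $\mu([u-r,u+r])\le r^2u^2$ for $u\in\Lambda$ and $r>0$. As $r\to0$, the set $\Lambda$ can be covered by $O(1/r)$ such intervals, so $\mu(\Lambda)=0$.

Let $d:=s_b-s_a$. By~\eqref{stat}, we have $(A-b)d=|K|s_a$ and $(A-a)(A-b)d=|K|c$. On $K$ we have $|t-b|\le|K|$ and $|(t-a)(t-b)|\le|K|^2/4$. This proves the bound on $\mu(K)$, and also $\norm{P_Ks_a}^2\le D(K)$, which is the case $\lambda=a$. If $\lambda<a$, then
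\[
P_Ks_\lambda=(A-a)(A-\lambda)^{-1}P_Ks_a,\qquad 0\le\frac{t-a}{t-\lambda}\le\frac{|K|}{b-\lambda}\quad\text{for }t\in K .
\]
The case $\lambda\ge b$ is symmetric.
\end{proof}

We now prove point~(i). For an admissible $J$, let $\mathcal G(J)$ be the family of closures of the gaps of $\Lambda\cap J$. The numbers $\Delta(K)$, $K\in\mathcal G(J)$, are the lengths of the corresponding gaps of $W$.

\begin{proposition}\label{prop:mass}
Let $J'\subset J$ be admissible, with every point of $J'$ central in $J$. Then
\[
\mu(J')\,D(J)\le12\gamma^{-4}\sum_{K\in\mathcal G(J)}\Delta(K)^2 .
\]
\end{proposition}

\begin{proof}
Throughout, $K$ and $K'$ range over $\mathcal G(J)$. Write $K=[a_K,b_K]$, and let $\rho(K,K')$ be the length of the convex hull of $K\cup K'$.

Fix $K$, and let $J_-$ and $J_+$ be the parts of $J\setminus K$ to its left and to its right. By Lemma~\ref{lem:upper}, $\norm{P_Ks_{a_K}}^2\le D(K)$. Also,
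\[
\norm{P_{J_-}s_{a_K}}^2\le2D(K)+2\norm{P_{J_-}s_{b_K}}^2 .
\]
Since $\mu(\Lambda)=0$, formula~\eqref{spec} allows us to split $\norm{P_{J_+}s_{a_K}}^2$ and $\norm{P_{J_-}s_{b_K}}^2$ over the intervals $K'\ne K$. Applying Lemma~\ref{lem:upper} to each $K'$, we obtain
\begin{equation}\label{split}
\norm{P_Js_{a_K}}^2\le3D(K)+2\sum_{K'\ne K}\frac{|K'|^2D(K')}{\rho(K,K')^2}.
\end{equation}
For $K'$ to the right of $K$, we have $|K'|/\rho(K,K')^2\le\int_{K'}(t-a_K)^{-2}dt$, and these integrals add up to at most $1/|K|$. The left side is symmetric. Hence
\begin{equation}\label{schur}
\sum_{K'\ne K}\frac{|K||K'|}{\rho(K,K')^2}\le2\qquad\text{for every }K .
\end{equation}

Put $y_K:=|K|D(K)\le3\Delta(K)$. We multiply~\eqref{split} by $\mu(K)\le|K|y_K/16$ and sum over $K$. Using $2y_Ky_{K'}\le y_K^2+y_{K'}^2$ and~\eqref{schur}, we get
\[
\begin{split}
\sum_K\mu(K)\norm{P_Js_{a_K}}^2&\le\frac3{16}\sum_Ky_K^2+\frac18\sum_K\sum_{K'\ne K}y_Ky_{K'}\frac{|K||K'|}{\rho(K,K')^2}\\
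&\le\frac7{16}\sum_Ky_K^2\le4\sum_K\Delta(K)^2 .
\end{split}
\]
On the other hand, by Lemma~\ref{lem:lower} and $\mu(\Lambda)=0$, the terms with $K\subset J'$ contribute at least $\frac13\gamma^4D(J)\mu(J')$ to the left-hand side.
\end{proof}

Next, we apply this estimate at successive scales around a level $x\in W$ with multiplier $\lambda$. Let $\delta>0$ satisfy $[x-\delta,x+\delta]\subset[\min W,\max W]$. For $n\ge0$, define $\delta_n:=2^{-n}\delta$ and
\[
\varepsilon_n:=\delta_n^{-2}\sum\bigl\{|I|^2: I\text{ is a gap of }W\text{ that meets }[x-\delta_n,x+\delta_n]\bigr\}.
\]
Let $[\alpha_n,\beta_n]$ be the smallest interval with endpoints in $W$ that contains $[x-\delta_n,x+\delta_n]$. Let $J_n$ be the corresponding admissible interval of multipliers.

\begin{proposition}\label{prop:scales}
If $N\ge1$ and $\sum_{n=0}^N\varepsilon_n\le\gamma^{12}$, then $\norm{P_{J_N}s_\lambda}^2\ge\gamma^5D(J_0)$.
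\end{proposition}

\begin{proof}
The gaps of $W$ inside $[\alpha_n,\beta_n]$ are exactly those counted in $\varepsilon_n$. For $n\le N$ we have $\varepsilon_n\le1/4$, so they have length at most $\delta_n/2$. Therefore
\[
x-\alpha_n,\ \beta_n-x\in[\delta_n,\tfrac32\delta_n],\qquad 2\delta_n\le\Delta(J_n)\le3\delta_n .
\]
Put $p_n:=\norm{P_{J_n}s_\lambda}^2$. By Lemma~\ref{lem:nested}, $\lambda$ is central in $J_1$ and $D(J_1)\ge\frac29D(J_0)$. Lemma~\ref{lem:lower} then gives $p_1\ge\gamma^4D(J_0)/14$.

Let $1\le n<N$. Each of the four numbers
\[
\alpha_n-\alpha_{n-1},\qquad\beta_{n-1}-\beta_n,\qquad x-\alpha_{n+1},\qquad\beta_{n+1}-x
\]
is at least $\delta_{n-1}/4\ge\Delta(J_{n-1})/12$. By Lemma~\ref{lem:nested}, every point of $J_n$ is central in $J_{n-1}$, and $\lambda$ has distance at least $\gamma|J_{n-1}|$ from the endpoints of $J_{n+1}$. So~\eqref{spec} and Proposition~\ref{prop:mass} give
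\[
p_n-p_{n+1}\le\frac{\mu(J_n)}{\gamma^2|J_{n-1}|^2}\le\frac{12\,\varepsilon_{n-1}\delta_{n-1}^2}{\gamma^6|J_{n-1}|^2D(J_{n-1})}.
\]
We have $|J_{n-1}|D(J_{n-1})\ge4\delta_{n-1}$ by~\eqref{slope}, and $D(J_{n-1})\le20D(J_0)$ by Lemma~\ref{lem:nested}. Hence $p_n-p_{n+1}\le15\gamma^{-6}\varepsilon_{n-1}D(J_0)$. Summing over $n$,
\[
p_N\ge\bigl(\tfrac1{14}\gamma^4-15\gamma^6\bigr)D(J_0)\ge\gamma^5D(J_0).\qedhere
\]
\end{proof}

Point~(ii) follows by letting $N$ tend to infinity.

\begin{theorem}\label{th:nec}
Let $W$ be a compact set of levels of a cubic model. If $x\in W\setminus\{\min W,\max W\}$ and $S_W(x)<\infty$, then the multiplier of $x$ is an eigenvalue of $A$. Consequently, every compact subset of the set of stationary values satisfies~\eqref{cond}.
\end{theorem}

\begin{proof}
A gap $I$ contributes to $\varepsilon_n$ only if $\delta_n\ge\dist(x,I)$. Summing a geometric series,
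\[
\sum_{n\ge0}\varepsilon_n\le\frac43\sum_{\dist(x,I)\le\delta}\frac{|I|^2}{\dist(x,I)^2}.
\]
Since $S_W(x)<\infty$, the right-hand side tends to zero with $\delta$. Fix $\delta$ so small that Proposition~\ref{prop:scales} applies for every $N$. The intervals $J_N$ decrease to $\{\lambda\}$, because $|J_N|^3\le3\Delta(J_N)\le9\delta_N$. Hence
\[
\norm{P_{\{\lambda\}}s_\lambda}^2\ge\gamma^5D(J_0)>0,
\]
and $\lambda$ is an eigenvalue of $A$. Finally, distinct levels have distinct multipliers, and a self-adjoint operator on a separable space has only countably many eigenvalues.
\end{proof}

Proposition~\ref{prop:scales} also has content in $\R^n$. By Theorem~\ref{th:finite}, the stationary values can form arbitrarily long arithmetic progressions. However, the stationary points in the middle half of such a progression must stay apart.

\begin{corollary}\label{cor:ap}
There is a universal constant $\kappa>0$ with the following property. Let $s_0,\dots,s_M$, $M\ge2$, be stationary points of a cubic model whose values form a non-constant arithmetic progression. If $M/4\le i\le3M/4$ and $j\ne i$, then
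\[
\kappa\norm{s_M-s_0}^2\le\norm{s_i-s_j}^2\le20\norm{s_M-s_0}^2 .
\]
\end{corollary}

\begin{proof}
Let $W$ be the set of their levels, $h$ its spacing and $D:=\norm{s_M-s_0}^2$. The upper bound is Lemma~\ref{lem:nested}. Let $K$ be the interval between the multipliers of $s_i$ and of its neighbor in the direction of $s_j$. By the same lemma, $\norm{s_i-s_j}^2\ge D(K)/20$, so it is enough to bound $D(K)/D$ from below.

If $M<64\gamma^{-12}$, we use $D(K)\ge2D/(3M)$. Otherwise, take $x=v(s_i)$ and $\delta=Mh/4$, and choose $N\ge1$ with $8h\le\gamma^{12}\delta_N<16h$. For $n\le N$, at most $4\delta_n/h$ gaps are counted in $\varepsilon_n$. Thus $\sum_{n\le N}\varepsilon_n\le8h/\delta_N\le\gamma^{12}$, and
\[
\gamma^5D(J_0)\le\norm{P_{J_N}s_i}^2\le40D(J_N).
\]
The second inequality follows by splitting $J_N$ at $\norm{s_i}$ and using Lemmas~\ref{lem:upper} and~\ref{lem:nested}. Finally, Lemma~\ref{lem:nested} gives $D(J_0)\ge D/3$ and $D(K)\ge\gamma^{12}D(J_N)/72$.
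\end{proof}

\section{Extension of the construction to compact sets}\label{sec:suf}
We now show that Theorem~\ref{th:nec} describes the only obstruction. The model is a limit of those in Theorem~\ref{th:finite}, with one atom of $\mu$ for each gap.

\begin{theorem}\label{th:main}
For a non-empty compact set $V\subset\R$, the following are equivalent:
\begin{enumerate}[(a)]
\item $V$ is the set of stationary values of a cubic model on a separable Hilbert space;
\item $V$ is contained in the set of stationary values of such a model;
\item $S_V(x)=\infty$ for all but countably many $x\in V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{th:nec}. Assume~(c) and put $W:=-2V$. A single point is obtained with $c=0$ and $Q=0$. Otherwise $W$ has at least one gap, because a non-degenerate interval violates~(c). Enumerate the gaps, finitely or infinitely many, as $I_i=(\alpha_i,\beta_i)$. Let $L:=2(3\diam W)^{1/3}$.

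\smallskip\noindent
\emph{Step 1: finite models.}
For $i\le n$, let $I_i^n$ be the open interval concentric with $I_i$ of length $\frac n{n+1}|I_i|$. The proof of Theorem~\ref{th:finite}(b) gives a model whose levels are $\min W$ and the endpoints of these intervals. Denote its data by $q_n,c_n,G_n,H_n$. The multipliers of the endpoints of $I_i^n$ bound a closed interval $K_i^n$. This interval contains exactly one atom $t_i^n$, whose mass we call $\mu_i^n$.

By~\eqref{sign}, $H_n$ is an increasing bijection from $\{\lambda>0:G_n(\lambda)\le\lambda^2\}$ onto $[\min W,\infty)\setminus\bigcup_iI_i^n$, and the latter set contains $W$. Let $\varphi_n$ be its inverse. By Remark~\ref{rem:pad}, Lemma~\ref{lem:two} and~\eqref{apriori}, we have $\varphi_n(\max W)\le L$ and
\begin{equation}\label{holder}
\frac{y-x}{2L^2}\le\varphi_n(y)-\varphi_n(x)\le\bigl(3(y-x)\bigr)^{1/3}
\end{equation}
for all $x<y\le\max W$ in the domain of $\varphi_n$.

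\smallskip\noindent
\emph{Step 2: bounds on the masses.}
Lemma~\ref{lem:upper} and~\eqref{slope} give $\mu_i^n\le|K_i^n||I_i|$. The $K_i^n$ are disjoint subsets of $[0,L]$, so
\begin{equation}\label{tail}
\sum_{i>j}\mu_i^n\le L\sup_{i>j}|I_i|\qquad\text{for all }j\ge0\text{ and all }n.
\end{equation}
The right-hand side tends to zero as $j\to\infty$ (an empty supremum is zero).

For a lower bound, write $K_i^n=[a,b]$, $t=t_i^n$ and $\nu=\mu_i^n$. The function $H_n(\lambda)-\nu/(\lambda-t)$ is smooth on $[a,b]$. Its derivative $f$ satisfies $f(\lambda)\le\lambda^2\le L^2$. It also satisfies $f(\lambda)\le\nu/(\lambda-t)^2$, because $H_n'\le0$ on $[a,b]\setminus\{t\}$. Hence
\[
\int_a^bf\le\int_\R\min\{L^2,\nu/u^2\}\,du=4L\sqrt\nu .
\]
Since $G_n(a),G_n(b)\le L^2$, both $\nu/(t-a)$ and $\nu/(b-t)$ are at most $L\sqrt\nu$. Therefore
\begin{equation}\label{masslow}
|I_i^n|=H_n(b)-H_n(a)=\int_a^bf+\frac\nu{b-t}+\frac\nu{t-a}\le6L\sqrt{\mu_i^n}.
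\end{equation}

\smallskip\noindent
\emph{Step 3: passage to the limit.}
The numbers $q_n$ are bounded, by~\eqref{level} and~\eqref{tail}. By~\eqref{holder} and a diagonal argument, we may assume that
\[
\varphi_n\to\varphi\ \text{ uniformly on }W,\qquad q_n\to q,\qquad t_i^n\to t_i,\qquad\mu_i^n\to\mu_i .
\]
By~\eqref{holder}, $\varphi$ is continuous and strictly increasing, and the endpoints of $K_i^n$ tend to $\varphi(\alpha_i)$ and $\varphi(\beta_i)$. By~\eqref{masslow},
\begin{equation}\label{masslimit}
\mu_i\ge\frac{|I_i|^2}{36L^2}>0 .
\end{equation}
We regard $c_n=(\sqrt{\mu_i^n})_i$ as a square-summable sequence indexed by all gaps, with zero entries for $i>n$. By~\eqref{tail}, it converges in norm to $c:=(\sqrt{\mu_i})_i$. Let $G$ and $H$ be the functions associated with $q$, $c$ and $\diag(t_i)$.

For $x\in W$, consider the vector $z_n$ with entries $\sqrt{\mu_i^n}/(t_i^n-\varphi_n(x))$ for $i\le n$, and zero otherwise. Its norm is at most $\varphi_n(x)\le L$. Since $\mu_i>0$, it follows that $t_i\ne\varphi(x)$, and that $z_n$ converges weakly to the vector $z$ with entries $\sqrt{\mu_i}/(t_i-\varphi(x))$. Thus $\norm z\le\varphi(x)$ and $\ip{c_n}{z_n}\to\ip cz$. In other words,
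\begin{equation}\label{limit}
G(\varphi(x))\le\varphi(x)^2,\qquad H(\varphi(x))=x\qquad\text{for all }x\in W.
\end{equation}
We have also shown that $\varphi>0$ and $\varphi(\alpha_i)<t_i<\varphi(\beta_i)$.

\smallskip\noindent
\emph{Step 4: the inequality in~\eqref{limit} is strict only on a countable set.}
Let $E$ be the set of $x\in W$ for which it is strict. Fix $x\in E$ and put $\eta:=\varphi(x)^2-G(\varphi(x))>0$. For $y\in W\setminus\{x\}$, Remark~\ref{rem:pad} gives stationary points with levels $x$ and $y$ whose squared distance is at least $\eta$. By Lemma~\ref{lem:two}, $|\varphi(y)-\varphi(x)|\le3|y-x|/\eta$. Taking for $y$ the endpoint of $I_i$ farther from $x$, we obtain
\[
|t_i-\varphi(x)|\le\frac3\eta\bigl(|I_i|+\dist(x,I_i)\bigr).
\]
Together with~\eqref{masslimit}, this gives
\[
L^2\ge G(\varphi(x))\ge\frac{\eta^2}{324L^2}\sum_i\frac{|I_i|^2}{(|I_i|+\dist(x,I_i))^2}.
\]
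So the last series converges, and $|I_i|\le\dist(x,I_i)$ for all but finitely many $i$. Hence either $x$ is an endpoint of a gap or $S_W(x)<\infty$. By~(c), $E$ is countable.

As in Remark~\ref{rem:pad}, we adjoin one eigenvector with eigenvalue $\varphi(x)$ for each $x\in E$. The resulting space is separable and $\norm A\le L$. By~\eqref{limit}, every point of $W$ is a level of the resulting model.

\smallskip\noindent
\emph{Step 5: there are no other levels.}
By Lemma~\ref{lem:two}, it is enough to exclude a multiplier $\lambda\notin\varphi(W)$. Such a $\lambda$ differs from $0$ and from every $t_i$, since all $\mu_i$ are positive. So it is not an eigenvalue, and $G(\lambda)=\lambda^2$. This is impossible for $\lambda>\varphi(\max W)$, by~\eqref{limit} and because $G$ decreases on $[\varphi(\max W),\infty)$. Hence $\lambda$ lies in an interval $T$ of one of the forms
\[
(0,\varphi(\min W)),\qquad(\varphi(\alpha_i),t_i),\qquad(t_i,\varphi(\beta_i)).
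\]
Let $u\in T$. For large $n$, the point $u$ lies in $(0,\varphi_n(\min W))$ or in the interior of $K_i^n$, so $G_n(u)>u^2$ by~\eqref{sign}. Its distance from the atoms of the $n$th model stays bounded away from zero, so~\eqref{tail} gives $G_n(u)\to G(u)$. Thus $g(u):=G(u)/u^2\ge1$ on $T$.

Now let $a$ be the endpoint of $T$ that belongs to $\varphi(W)$. The interval $T\cup\{a\}$ contains neither $0$ nor any $t_j$, so $g$ is strictly convex on it. Since $g(a)\le1=g(\lambda)$, we get $g<1$ at the midpoint of $a$ and $\lambda$. This is a contradiction.
\end{proof}

We end by comparing condition~\eqref{cond} with the usual notions of size. Given $r_n\in(0,1)$, let $C(r)$ be the Cantor set obtained from $[0,1]$ by removing, at step $n\ge1$, the open middle fraction $r_n$ of every remaining interval.

\begin{corollary}\label{cor:examples}
For cubic models on separable Hilbert spaces, the following hold.
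\begin{enumerate}[(a)]
\item The set of stationary values, closed or not, has Lebesgue measure zero.
\item The set $C(r)$ is the set of stationary values of some model if and only if $\sum r_n^2=\infty$. In particular, the middle-thirds Cantor set occurs, and so does a set of Hausdorff dimension one.
\item Every uncountable compact set $V\subset\R$ can be enlarged by countably many points to a compact set that is contained in no set of stationary values. In particular, some compact set of Hausdorff dimension zero is contained in no such set.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Every multiplier satisfies $\lambda^2\le\norm A\lambda+\norm c$, so all of them lie in some interval $[0,L]$. By Lemma~\ref{lem:two}, the level is a Lipschitz function of the multiplier, and we extend it to a Lipschitz function $\psi$ on $[0,L]$. Cover $X$ by countably many balls of diameter $\eta$. Let $\Lambda_j$ be the closure of the set of multipliers of the stationary points in the $j$th ball. By Lemma~\ref{lem:two}, $\psi$ has Lipschitz constant at most $\eta^2/2$ on $\Lambda_j$. Applying this to the disjoint Borel sets $\Lambda_j\setminus\bigcup_{i<j}\Lambda_i$, we see that the levels have outer measure at most $\eta^2L/2$. Now let $\eta\to0$.

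(b) Let $\ell_n$ be the length of the intervals left after step $n$, with $\ell_0=1$. Every $x\in C(r)$ lies within $\ell_{n-1}$ of a gap created at step $n$, whose length is $r_n\ell_{n-1}$. So $S_{C(r)}(x)\ge\sum r_n^2$.

Conversely, let $\sum r_n^2<\infty$. Then there is $\tau>0$ with $\ell_n\ge\tau\ell_{n-1}$ for all $n$. Consider the uncountably many $x\in C(r)$ whose sequence of left and right choices has no three consecutive equal terms. Such an $x$ has distance at least $\ell_{n+3}$ from both ends of its interval after step $n$. Hence, on either side of $x$, the $j$th gap created at step $n$ has distance at least $j\ell_{n+3}\ge j\tau^4\ell_{n-1}$ from $x$. It follows that
\[
S_{C(r)}(x)\le2\tau^{-8}\sum_{j\ge1}j^{-2}\sum_{n\ge1}r_n^2<\infty .
\]
Theorem~\ref{th:main} now gives the equivalence. The two examples are $r_n=1/3$ and $r_n=(n+1)^{-1/2}$. In the second one $\ell_n^{1/n}\to1/2$, so the mass distribution principle, applied to the natural measure on $C(r)$, gives dimension one.

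(c) Split the $i$th gap of $V$ into countably many compact intervals that accumulate only at its endpoints. Cutting such an interval $B$ into $N$ equal parts makes the sum of their squared lengths $|B|^2/N$. We can therefore cut so finely that the resulting pieces $I$ of the $i$th gap satisfy $\sum|I|^2/\dist(I,V)^2\le2^{-i}$. Adding all cut points to $V$ gives a compact set $V'$ with $S_{V'}\le1$ on the uncountable set $V$. By Theorem~\ref{th:main}, $V'$ is contained in no set of stationary values. For the last claim, start from a Cantor set of dimension zero.
\end{proof}

\begin{remark}
Separability is needed. On the space with an orthonormal basis $\{e_t\}_{t\in[1,2]}$, take $m_0=0$, $c=0$, $\sigma=1$ and $Qe_t=-te_t$. Each point $te_t$ is stationary with value $-t^3/6$, so the stationary values contain an interval.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have determined how far the count of stationary values in~\cite{cdl} can be strengthened. With $k$ distinct negative eigenvalues the sharp bound is $2k+1$, and any $2k+1$ values can be prescribed when an additive constant is allowed. For bounded operators on separable Hilbert spaces, neither countability nor any bound below one on the Hausdorff dimension survives. What remains is condition~\eqref{cond}, which is necessary and sufficient for compact sets, and is strictly stronger than having measure zero.

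In infinite dimensions the set of stationary values need not be closed. Theorem~\ref{th:nec} then restricts all its compact subsets, but we have not characterized the non-closed sets that occur.

\begin{thebibliography}{99}

\bibitem{bn}
S.~M. Bates and A.~Norton.
On sets of critical values in the real line.
\emph{Duke Mathematical Journal}, 83:399--413, 1996.

\bibitem{bm}
A.~Beurling and P.~Malliavin.
On the closure of characters and the zeros of entire functions.
\emph{Acta Mathematica}, 118:79--93, 1967.

\bibitem{biane}
P.~Biane.
On the free convolution with a semi-circular distribution.
\emph{Indiana University Mathematics Journal}, 46:705--718, 1997.

\bibitem{cgt}
C.~Cartis, N.~I.~M. Gould, and P.~L. Toint.
Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results.
\emph{Mathematical Programming}, 127:245--295, 2011.

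\bibitem{cdl}
A.~Cristofari, T.~Dehghan Niri, and S.~Lucidi.
On global minimizers of quadratic functions with cubic regularization.
arXiv:1711.01303, 2017.

\bibitem{davis}
C.~Davis.
Extrema of a polynomial.
\emph{American Mathematical Monthly}, 64:679--680, 1957.

\bibitem{eg}
A.~Eremenko and A.~Gabrielov.
Rational functions with real critical points and the B.~and M.~Shapiro conjecture in real enumerative geometry.
\emph{Annals of Mathematics}, 155:105--129, 2002.

\bibitem{gander}
W.~Gander.
Least squares with a quadratic constraint.
\emph{Numerische Mathematik}, 36:291--307, 1980.

\bibitem{griewank}
A.~Griewank.
The modification of Newton's method for unconstrained optimization by bounding cubic terms.
Technical Report NA/12, University of Cambridge, 1981.

\bibitem{kupka}
I.~Kupka.
Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds.
\emph{Proceedings of the American Mathematical Society}, 16:954--957, 1965.

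\bibitem{lrt}
A.~Lerario, L.~Rizzi, and D.~Tiberio.
Sard properties for polynomial maps in infinite dimension.
arXiv preprint, 2024.

\bibitem{lpr}
S.~Lucidi, L.~Palagi, and M.~Roma.
On some properties of quadratic programs with a convex quadratic constraint.
\emph{SIAM Journal on Optimization}, 8:105--122, 1998.

\bibitem{np}
Y.~Nesterov and B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
\emph{Mathematical Programming}, 108:177--205, 2006.

\bibitem{stein}
E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\bibitem{wsx}
J.~Wang, M.~Song, and Y.~Xia.
Trust-region and $p$-regularized subproblems: local nonglobal minimum is the second smallest objective function value among all first-order stationary points.
arXiv:2108.07963, 2021.

\bibitem{weiser}
M.~Weiser, P.~Deuflhard, and B.~Erdmann.
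Affine conjugate adaptive Newton methods for nonlinear elastomechanics.
\emph{Optimization Methods and Software}, 22:413--431, 2007.

\bibitem{yomdin}
\emph{Sets of critical values and a conjecture of Yomdin}.
arXiv:2612.45652, 2026.

\end{thebibliography}

\end{document}
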